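# Semiparametric Deconvolution with Unknown Error Variance and Many Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Deconvolution of a composed regression error usually treats the residuals as if they were the errors. That step fails when regressors are numerous. We study a linear model with $n$ observations, an arbitrary fixed design of rank $p$, and i.i.d. errors $u+v$, where $v$ is Normal with unknown, bounded variance. The density of $u$ is ordinary smooth of order $\delta>1$, with mean zero, bounded fourth moment and a nonvanishing characteristic function. Over nondegenerate classes of such densities, the minimax mean integrated squared error at the least favorable design has exact order
$$r_n+\{\ln(2+(n-2p)_+)\}^{1/2-\delta},$$
where $r_n$ is the optimal rate with observed errors. Uniformly consistent estimation is therefore possible for all designs if and only if $n-2p\to\infty$. Our estimator uses neither $\delta$ nor the variance bound. We also show that the nonvanishing condition cannot be dropped.

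**Keywords:** Error Component, Fixed Effects, Minimax Rate, Ordinary Smooth.

**JEL Classification No.:** C14, C21.

## 1 Introduction

In a composed error model the regression disturbance is $\varepsilon=u+v$, where $u$ is of economic interest and $v$ is noise. If $v$ is Normal with unknown variance, the density of $u$ is identified when its characteristic function has tails of order $|t|^{-\delta}$. Meister (2006) estimates this density from observations of $\varepsilon$. Horrace and Parmeter (2008, Theorem 3.1) extend his result to regression residuals, assuming bounded covariates and a $\sqrt n$-consistent coefficient estimator. Define
$$
r_n=\begin{cases}(\ln n)^{1/2-\delta},&1<\delta<5/2,\\ (\ln n)^{-2}\ln\ln n,&\delta=5/2,\\ (\ln n)^{-2},&\delta>5/2.\end{cases}\tag{1}
$$
Their bound on the mean integrated squared error (MISE) is $r_n$ times $(\ln\ln n)^{3\delta-3/2}$, $(\ln\ln n)^5$ or $(\ln\ln n)^7$ in the three cases.

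Their argument requires residuals that converge to the errors. With fixed effects for small groups, or with many controls, the number $p$ of regressors is comparable to $n$. The coefficient vector then need not be consistently estimable, and each residual remains a combination of several errors. How many regressors can deconvolution tolerate?

This paper answers that question for the linear model with no condition on the design. We assume that $u$ has mean zero, a bounded fourth moment and a characteristic function without zeros. We construct an estimator whose MISE is at most a constant times
$$
r_n+\{\ln(2+(n-2p)_+)\}^{1/2-\delta}.
$$
Under a nondegeneracy condition on the class, no estimator does better at the least favorable design. In particular, the rate $r_n$ is attained for every design with $n-2p\ge n^a$, for any fixed $a>0$. This removes the superfluous iterated logarithms, and it allows almost $n/2$ arbitrary regressors in place of a fixed number.

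Our class of densities is smaller than that of Horrace and Parmeter. Some restriction is unavoidable: on their class, consistency can fail even when $p/n$ is an arbitrarily small constant. When the residuals are accurate, as in their setting, we obtain the rate $r_n$ on their whole class.

Section 2 reviews earlier work. Section 3 gives the assumptions, the estimator and the main theorem. Section 4 examines the role of the assumptions, and Section 5 concludes. Proofs are in the Appendix.

## 2 Deconvolution and Residuals – Earlier Work

For a known noise law, the logarithmic rates of Normal deconvolution are due to Carroll and Hall (1988) and Fan (1991). Matias (2002) and Butucea and Matias (2005) show that an unknown noise scale slows estimation further. Meister (2006) obtains nearly optimal rates when the variance lies in a known compact interval. We borrow two ideas from this literature: reading the variance from the tail of the characteristic function, and proving lower bounds by perturbing high frequencies. Schwarz and Van Bellegem (2010) and Delaigle and Hall (2016) use other identifying restrictions. All of these papers observe the contaminated variable directly.

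Horowitz and Markatou (1996) deconvolve panel residuals. For repeated measurements, the identity of Kotlarski (1967) underlies the estimator of Li and Vuong (1998), and Neumann (2007) fits characteristic functions by minimum distance. Both devices appear below. Recovering a law from linear forms in independent variables is a classical subject; see Kagan, Linnik and Rao (1973), Belomestny (2003) and, for panels, Arellano and Bonhomme (2012). That work starts from the law of the linear forms, or from independent replications of them. An arbitrary design supplies only one dependent residual vector.

Mammen (1996) shows that the residual distribution is distorted when the dimension grows. El Karoui and Purdom (2018) propose deconvolving leave-one-out residuals when $p$ is proportional to $n$, using a Normal approximation available for Gaussian and elliptical random designs. Cattaneo, Jansson and Newey (2018) obtain heteroskedasticity-robust standard errors when every leverage is below $1/2$. Their argument rests on diagonal dominance, and our Lemma 3.2 is a nonlinear relative of it. We restrict no individual leverage, and leverages close to $1/2$ need a separate construction. We know of no earlier minimax result for this deconvolution problem under arbitrary designs.

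## 3 The convolution problem with many regressors

The model is
$$
y=X\beta+\varepsilon,\qquad \varepsilon_j=u_j+v_j,\qquad j=1,\dots,n.\tag{2}
$$
Here $X$ is a known nonrandom matrix of rank $p$, and $\beta$ is unrestricted. A random design independent of the errors is covered by conditioning. Let $f$ and $h$ be the density and characteristic function of $u_j$.

**Assumption 3.1** *The variables $u_1,\dots,u_n,v_1,\dots,v_n$ are independent, and $v_j\sim N(0,\sigma^2)$ with $0\le\sigma\le\bar\sigma$, where $\bar\sigma>0$.*

**Assumption 3.2** *For some $\delta>1$ and positive $C_1,C_2,T$, we have $C_1|t|^{-\delta}\le|h(t)|\le C_2|t|^{-\delta}$ whenever $|t|\ge T$.*

**Assumption 3.3** *$Eu_j=0$, $Eu_j^4\le K$, and $|h(t)|\ge C_0>0$ for $|t|\le T$.*

Assumption 3.2 defines the class used by Horrace and Parmeter. The zero mean in Assumption 3.3 is a normalization if $X$ contains an intercept.

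Let $\mathcal F$ be the class of densities satisfying Assumptions 3.2 and 3.3. We call $\mathcal F$ *nondegenerate* if some symmetric Gamma law, with characteristic function $(1+\lambda^2t^2)^{-\delta/2}$, satisfies both assumptions with strictly larger $C_0,C_1$ and strictly smaller $C_2,K$. The Laplace law is the case $\delta=2$. Nondegeneracy is used only for lower bounds, and any class becomes nondegenerate once its constants are relaxed enough.

Write $H(t)=h(t)e^{-\sigma^2t^2/2}$ for the characteristic function of $\varepsilon_j$. Let $M$ be the orthogonal projection onto the null space of $X'$, so that the least squares residuals are $\hat\varepsilon=My=M\varepsilon$. We first estimate $H$ from $\hat\varepsilon$ and then remove the Normal factor.

Fix $b\in(0,1/4]$; the choice $b=1/4$ suffices for the main theorem. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $b$ and the constants in the assumptions, and never on $n$, $X$ or $\beta$.

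**Classifying the observations.** A *level* is an integer $m$ with $m_0\le m\le n$, where $m_0=50^{1000}$. We have not tried to optimize numerical constants. At level $m$ put
$$\eta=m^{-1/1000}\le 1/50,\qquad L=\sqrt{\ln m}.$$
Observation $j$ is *dominant* if
$$
M_{jj}\ge b\quad\text{and}\quad\sum_{l\ne j}|a_{jl}|^{5/2}\le1-\eta,\qquad\text{where } a_{jl}=M_{jl}/M_{jj}.\tag{3}
$$
Indices $j<l$ form a *pair* $P$ if $|M_{jl}|>1/2-6\eta$. The pair is positive or negative according to the sign of $M_{jl}$. For each pair define
$$
\mu_P=\frac{M_{jj}+M_{ll}}2-|M_{jl}|,\qquad \nu_P=\frac{M_{jj}+M_{ll}}2+|M_{jl}|,\qquad\gamma_P=\frac{M_{jj}-M_{ll}}2 .
$$
Let $N_0$, $N_+$ and $N_-$ count the dominant observations, positive pairs and negative pairs. Let $\mathcal P$ be the set of negative pairs with $M_{jj}+M_{ll}>1$, and put $\Lambda=\sum_{P\in\mathcal P}\mu_P$.

The level is *usable* if $\max(N_0,N_+,N_-)\ge\sqrt m$. It is *complete* if $\max(N_0,N_+,\Lambda)\ge\sqrt m$. Since $\mu_P\le 1$, a complete level is usable. At a usable level we define an estimate $\hat H_m$ on an interval $[0,\tau_m]$ by the first of the following cases that applies.

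**Case (a): $N_0\ge\sqrt m$.** For a characteristic function $G$ put $\phi_j^G(t)=\prod_lG(a_{jl}t)$. The leave-one-out residual $\hat\varepsilon_j/M_{jj}$ has characteristic function $\phi_j^H$. Define
$$
\hat J(G,t)=\frac1{N_0}\sum_{j\ \mathrm{dominant}}\overline{\phi_j^G(t)}\left\{e^{it\hat\varepsilon_j/M_{jj}}-\phi_j^G(t)\right\}.\tag{4}
$$
For $A=1,2,\dots$, let $\mathcal G_A$ consist of the characteristic functions of centered laws with fourth moment at most $A$ that satisfy $|G(t)|\ge e^{-At^2}$ for all $t$. Fix a sequence in each $\mathcal G_A$ that is dense for locally uniform convergence. Let $\hat A$ be the least $A$ whose sequence contains a $G$ with
$$\int_0^L|\hat J(G,t)|\,dt<2m^{-1/16}.$$
Take the first such $G$ as $\hat H_m$, and put $\tau_m=L\sqrt{b/(320\hat A)}$. If there is no such $A$, put $\hat H_m=1$ and $\tau_m=1$.

**Case (b): $N_+\ge\sqrt m$.** Put $\hat D_P=\hat\varepsilon_j+\hat\varepsilon_l$, and let $\hat\Phi(t)$ be the average of $e^{it\hat D_P}$ over the positive pairs. Set
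$$\tau_m=\min\big(L,\ \inf\{t\ge0:|\hat\Phi(t)|\le\eta^{1/10}\}\big).\tag{5}$$
Let $\hat H_m$ be the continuous square root of $\hat\Phi$ with $\hat H_m(0)=1$.

**Case (c): $N_-\ge\sqrt m$.** Put $\hat D_P=\hat\varepsilon_j-\hat\varepsilon_l$, let $\hat\Phi(t)$ be the average of $e^{it\hat D_P}$ over the negative pairs, and define $\tau_m$ by (5). Set $\hat H_m=|\hat\Phi|^{1/2}e^{i\hat\theta}$, with $\hat\theta=0$ if $\Lambda<\sqrt m$. Otherwise put
$$
\hat\theta(t)=\int_0^t\frac{\hat W(s)}{2|\hat\Phi(s)|}\,ds,\qquad
\hat W(t)=\frac1\Lambda\sum_{P\in\mathcal P}\left[\tilde S_P\{\cos t\hat D_P-\bar\Phi(t)\}+\gamma_P\frac{\sin t\hat D_P}{t}\right].\tag{6}
$$
Here $\tilde S_P=\hat\varepsilon_j+\hat\varepsilon_l-\gamma_P\hat D_P$, and $\bar\Phi(t)$ is the average of $\cos t\hat D_P$ over $\mathcal P$.

**The density estimator.** If $n$ is not a usable level, or if no level is complete, put $\hat f=0$. Otherwise let $m_*$ be the largest complete level, which depends on $X$ alone, and define
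$$
\hat\sigma^2=\frac8{3\tau_n^2}\ln\frac{|\hat H_n(\tau_n/2)|}{|\hat H_n(\tau_n)|},\qquad
\hat f(z)=\frac1{2\pi}\int_{-\tau_{m_*}}^{\tau_{m_*}}e^{-itz}\,\Pi\!\left(\hat H_{m_*}(t)e^{\hat\sigma^2t^2/2}\right)dt.\tag{7}
$$
Here $\Pi$ is the projection onto the closed unit disc, and $\hat H_m(-t)=\overline{\hat H_m(t)}$. None of the constants in Assumptions 3.1–3.3 enters the construction.

The upper bound rests on three lemmas.

**Lemma 3.1** *At every level, distinct pairs are disjoint. If $2p\le n$, every level is usable. Every level $m\le n-2p$ is complete.*

The quantity $n-2p$ enters through the identity $\sum_j(2M_{jj}-1)=n-2p$.

**Lemma 3.2** *Under Assumptions 3.1–3.3, in case (a), with probability at least $1-Cm^{-c}$,*
$$
cL\le\tau_m\le L\qquad\text{and}\qquad\sup_{0\le t\le\tau_m}\left|\frac{\hat H_m(t)}{H(t)}-1\right|\le m^{-c}.\tag{8}
$$

A dominant residual need not be close to its own error. Condition (3) ensures only that this error outweighs the others, which is enough to invert the map from $H$ to the residual laws.

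**Lemma 3.3** *Under Assumptions 3.1–3.3, the conclusion of Lemma 3.2 holds in case (b), and in case (c) when $\Lambda\ge\sqrt m$. In case (c) it always holds with $|\hat H_m|$ and $|H|$ in place of $\hat H_m$ and $H$.*

Negative pairs behave like two-period fixed effects. Their differences reveal $|H|$ and lose the phase. Statistic (6) recovers the phase from the small part of each pair's sum that survives in the residuals. Its error bound depends on the total $\Lambda$, however thinly that total is spread over the pairs.

**Theorem 3.1** *Consider model (2) under Assumptions 3.1–3.3. Let $n\ge3$, $0\le p\le n$ and $k=(n-2p)_+$, and write*
$$
\mathcal R(\tilde f,X)=\sup_{\beta}\ \sup_{0\le\sigma\le\bar\sigma}\ \sup_{f\in\mathcal F}E\|\tilde f-f\|_{L_2}^2 .
$$

*(i) For every $X$ of rank $p$, the estimator (7) satisfies*
$$
\mathcal R(\hat f,X)\le C\left[r_n+\{\ln(2+k)\}^{1/2-\delta}\right].
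$$

*(ii) If $\mathcal F$ is nondegenerate, then $\inf_{\tilde f}\mathcal R(\tilde f,X)\ge c\,r_n$ for every $X$, and there is an $X$ of rank $p$ for which*
$$
\inf_{\tilde f}\mathcal R(\tilde f,X)\ge c\left[r_n+\{\ln(2+k)\}^{1/2-\delta}\right].
$$
*The infima run over all estimators, including those that know the constants of the class.*

Since $\hat f$ does not use $\bar\sigma$, part (i) holds for each fixed variance, uniformly over $\mathcal F$. This is the semi-uniform formulation of Meister and of Horrace and Parmeter.

Two sample sizes appear in the rate. Whenever $2p\le n$, the noise variance can be estimated to order $1/\ln n$, because it depends only on $|H|$. At the worst design, however, the phase of $H$ can be learned only up to frequencies of order $\sqrt{\ln(2+k)}$.

Consequently the rate $r_n$ is attainable for all designs of rank $p$ exactly when $\ln(2+k)$ is at least of order

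- $\ln n$, if $\delta<5/2$;
- $\ln n/\sqrt{\ln\ln n}$, if $\delta=5/2$;
- $(\ln n)^{4/(2\delta-1)}$, if $\delta>5/2$.

## 4 Further properties of the estimator

The barrier at $p=n/2$ concerns the worst design. If no two observations are closely tied together, the same estimator passes it.

**Proposition 4.1** *Under Assumptions 3.1–3.3, if $p\le(1-2b)n$ and $\max_{j\ne l}|M_{jl}|\le b^3/4$, then $\mathcal R(\hat f,X)\le Cr_n$.*

Taking $b$ small covers any fixed ratio $p/n<1$ when the off-diagonal entries of $M$ tend uniformly to zero.

Next we show that Theorem 3.1(i) fails for every estimator if $h$ may vanish on $[-T,T]$.

**Proposition 4.2** *Fix $\kappa\in(0,1)$, $\delta>1$ and $\sigma>0$. There are two densities $f_+$ and $f_-$, with mean zero and finite fourth moment, that satisfy Assumption 3.2 for some $C_1,C_2,T$, and there are designs of rank at most $\kappa n$, such that*
$$
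\liminf_{n\to\infty}\ \inf_{\tilde f}\ \max_{f\in\{f_+,f_-\}}\ \sup_\beta E\|\tilde f-f\|_{L_2}^2>0.
$$

With accurate residuals, on the other hand, Assumption 3.3 is unnecessary. Take any regression model, linear or not, with additive errors $\varepsilon_j=u_j+v_j$ and arbitrary residuals $\hat\varepsilon_j$. Let $\hat H$ be their empirical characteristic function. Let $\tau$ be the largest integer in $[1,\sqrt{\ln n}]$ with $|\hat H(\tau)|\ge n^{-1/8}$. Define $\check f$ by (7), using $(\hat H,\tau)$ in both formulas, and put $\check f=0$ if no such integer exists.

**Proposition 4.3** *Let $\Omega$ be the event $n^{-1}\sum_j|\hat\varepsilon_j-\varepsilon_j|\le n^{-1/4}$. Under Assumptions 3.1 and 3.2 alone,*
$$
E\big[\|\check f-f\|_{L_2}^2\,1_\Omega\big]\le Cr_n,\qquad E\|\check f-f\|_{L_2}^2\le C\big\{r_n+P(\Omega^c)\sqrt{\ln n}\big\}.
$$

If the regression function is Lipschitz in $\beta$, uniformly over the covariates, a $\sqrt n$-consistent estimator gives $P(\Omega)\to1$. Then $\|\check f-f\|_{L_2}^2=O_p(r_n)$. We display the term $P(\Omega^c)$ because an $O_p$ assumption on the first stage does not control an expectation. This proposition is a simple refinement of the earlier arguments, included for comparison on the original class.

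## 5 Conclusions

Under Assumptions 3.1–3.3, deconvolution with an unknown Normal variance does not require consistent estimation of the regression function. Over arbitrary linear designs and nondegenerate classes, the minimax rate is determined by $\ln n$ and $\ln(2+(n-2p)_+)$. A single estimator attains it without knowing the smoothness or a bound on the variance.

The estimator is a theoretical construction. Its thresholds are far too conservative for applied sample sizes, and we make no claim about its finite sample performance. A practical version, an extension to heteroskedastic noise, and the minimax rate for each individual design remain open.

## Appendix: Proofs of Lemmas and Theorems

On $\mathcal F$ we have $c(1+|t|)^{-\delta}\le|h(t)|\le C(1+|t|)^{-\delta}$ for all $t$, and also $|h(t)|\ge1-\sqrt K\,t^2/2$. Hence $H\in\mathcal G_{A_0}$ for an integer $A_0$ depending only on the constants of the class. We often use the bound
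$$
E\Big(\sum_la_lZ_l\Big)^4\le3A_0\Big(\sum_la_l^2\Big)^2,\tag{9}
$$
valid for i.i.d. centered $Z_l$ with fourth moment at most $A_0$. In Lemmas 3.2 and 3.3 we may take $m$ larger than any given constant, because otherwise the probability bound is vacuous for large $C$.

### Proof of Lemma 3.1

Since $M$ is an orthogonal projection, $\sum_{l\ne j}M_{jl}^2=M_{jj}(1-M_{jj})\le1/4$. As $2(1/2-6\eta)^2>1/4$, no index belongs to two pairs.

If $j$ belongs to no pair and $M_{jj}\ge1/2-\eta$, then
$$
\sum_{l\ne j}|M_{jl}|^{5/2}\le\tfrac14(\tfrac12-6\eta)^{1/2}\le2^{-5/2}(1-6\eta)\le(1-\eta)(\tfrac12-\eta)^{5/2}.
$$
So $j$ is dominant.

If $2p\le n$, then $\operatorname{tr}M\ge n/2$, and at least $\eta n$ indices have $M_{jj}\ge1/2-\eta$. Therefore $N_0+2N_++2N_-\ge\eta n\ge5\sqrt m$, and the level is usable.

Finally consider $\sum_j(2M_{jj}-1)=n-2p$. An unpaired index contributes at most $1$ if it is dominant, and at most $0$ otherwise. A positive pair contributes at most $2$. A negative pair contributes $2(\mu_P+\nu_P-1)$. This is nonpositive outside $\mathcal P$. It is always at most $2\mu_P$, since $\nu_P$ is the quadratic form of $M$ at a unit vector. Thus $m\le n-2p$ implies $m\le N_0+2N_++2\Lambda$, and the level is complete. ∎

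### Proof of Lemma 3.2

Write $N=N_0$. Sums over $j$ run over dominant observations, and $a_j=(a_{jl})_l$. We have $a_{jj}=1$, $|a_{jl}|\le1$ and $1\le\|a_j\|^2=1/M_{jj}\le1/b$. The matrix with rows $a_j$ has operator norm at most $1/b$. Put
$$
J(G,t)=E\hat J(G,t)=\frac1N\sum_j\overline{\phi_j^G(t)}\,\{\phi_j^H(t)-\phi_j^G(t)\}.
$$

*Step 1: stochastic error.* We show that for each $t\in[0,L]$,
$$
E\sup_{G\in\mathcal G_{A_0}}|\hat J(G,t)-J(G,t)|\le CL^3N^{-1/7}.\tag{10}
$$
For weights with $|w_j|\le1$, let $F_w(x)=N^{-1}\sum_jw_je^{ita_j'x}$. Then $\hat J-J=F_w(\varepsilon)-EF_w(\varepsilon)$ with $w_j=\overline{\phi_j^G(t)}$.

Put $B=N^{1/7}$, and let $\varepsilon_l^\circ$ be $\varepsilon_l1\{|\varepsilon_l|\le B\}$ minus its mean. The differences $\varepsilon_l-\varepsilon_l^\circ$ are independent and centered, with variance at most $A_0/B^2$. Hence
$$
E\sup_w|F_w(\varepsilon)-F_w(\varepsilon^\circ)|\le\frac LN\sum_jE|a_j'(\varepsilon-\varepsilon^\circ)|\le CL/B.
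$$

We use Theorem 6.7 of Boucheron, Lugosi and Massart (2013). Let $F$ be a real function of independent variables, and let $F_l$ be its infimum over the $l$-th variable. If $\sum_l(F-F_l)^2\le v$ almost surely, then $P(F-EF>x)\le e^{-x^2/(2v)}$ for all $x>0$.

Apply this to $\pm\operatorname{Re}F_w(\varepsilon^\circ)$ and $\pm\operatorname{Im}F_w(\varepsilon^\circ)$. Each variable lies in an interval of length $2B$, so Taylor's theorem gives
$$F-F_l\le2B|\partial_lF|+2B^2\sup|\partial_l^2F|.$$
The operator norm bound gives $\|\nabla F\|^2\le L^2/(b^2N)$. Moreover $\sup|\partial_l^2F|\le L^2s_l/N$, where $s_l=\sum_ja_{jl}^2$ satisfies $s_l\le b^{-2}$ and $\sum_ls_l\le N/b$. We may therefore take $v=CB^4L^4/N$.

If $Z$ has characteristic function $G\in\mathcal G_{A_0}$, then
$$\frac{G(s)-1}{s^2}=-\int_0^1(1-x)E[Z^2e^{isxZ}]\,dx.$$
These functions are uniformly bounded and uniformly Lipschitz. On $[-L,L]$ they have a $1/B$-net in the supremum norm, drawn from the family itself, with log-cardinality at most $CLB$. Replacing $G$ by its net point changes each $\phi_j^G(t)$ by at most $\sum_la_{jl}^2t^2/B\le CL^2/B$.

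The maximal inequality for finitely many sub-Gaussian variables now bounds the left side of (10) by
$$C\big(L^2/B+B^2L^2\sqrt{LB/N}\big).$$
This proves (10).

*Step 2: the fitted equation.* Integrate (10) over $t$ and use $N\ge\sqrt m$. By Markov's inequality, with probability at least $1-Cm^{-c}$,
$$\int_0^L\sup_{G\in\mathcal G_{A_0}}|\hat J(G,t)-J(G,t)|\,dt\le m^{-1/16}.$$
We work on this event. Since $J(H,\cdot)=0$ and the criterion is continuous in $G$, we have $\hat A\le A_0$. Thus $cL\le\tau_m\le L$, and $G=\hat H_m$ belongs to $\mathcal G_{A_0}$ and satisfies $\int_0^L|J(G,t)|\,dt\le3m^{-1/16}$.

By (9), $J(G,\cdot)$ is Lipschitz with constant $C$. Hence $\sup_{[0,L]}|J(G,\cdot)|\le Cm^{-1/32}$. For $t\le\tau_m$ we also have $|\phi_j^G(t)|^2\ge e^{-2\hat At^2/b}\ge m^{-1/160}$. Dividing $J$ by $N^{-1}\sum_j|\phi_j^G|^2$ gives
$$
\left|\sum_j\pi_j(t)\frac{\phi_j^H(t)}{\phi_j^G(t)}-1\right|\le Cm^{-1/40}\le\eta^{21},\qquad0\le t\le\tau_m,\tag{11}
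$$
where the $\pi_j(t)$ are probability weights proportional to $|\phi_j^G(t)|^2$.

*Step 3: low frequencies.* Let $\Delta=\operatorname{Log}(H/G)$, with the principal logarithm. The function $|\Delta|$ is even and continuous. Let $d$ be the variance under $H$ minus the variance under $G$, and put $s_0=\eta^7$. Taylor's theorem and (9) give
$$
J(G,s_0)=-\frac{d\,s_0^2}{2N}\sum_j\|a_j\|^2+O(s_0^3),\qquad\Delta(s)=-\frac{d\,s^2}2+O(|s|^3)\quad(|s|\le s_0).
$$
Since $|J(G,s_0)|\le s_0^3$, we obtain $|d|\le Cs_0$. Therefore
$$
|\Delta(s)|\le C\eta^7s^2,\qquad|s|\le s_0.\tag{12}
$$

*Step 4: propagation.* We claim that $|\Delta(t)|<\eta^2t^{5/2}$ on $[s_0,\tau_m]$. By (12) this holds at $s_0$. Suppose that equality first occurs at some $t\in(s_0,\tau_m]$. Then $|\Delta(s)|\le\eta^2|s|^{5/2}+C\eta^7s^2$ for all $|s|\le t$. By (3), the numbers $z_j=\sum_{l\ne j}\Delta(a_{jl}t)$ satisfy
$$
|z_j|\le x:=\{(1-\eta)\eta^2+C\eta^{7/2}\}\,t^{5/2}.
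$$
Note that $x\le\eta^2L^{5/2}$, which tends to zero.

Inequality (11) says that $|e^{\Delta(t)}\sum_j\pi_je^{z_j}-1|\le\eta^{21}$. Also $|\sum_j\pi_je^{z_j}-1|\le e^x-1$, so
$$\Big|\operatorname{Log}\sum_j\pi_je^{z_j}\Big|\le-\ln(2-e^x)\le x+Cx^2.$$
It follows that $|\Delta(t)|\le2\eta^{21}+x+Cx^2$. Dividing by $t^{5/2}\ge\eta^{35/2}$ yields
$$
\eta^2\le\eta^2-\eta^3+C\eta^{7/2}+C\eta^4L^{5/2}.
$$
This is false for large $m$, which proves the claim. The claim and (12) give (8). ∎

### Proof of Lemma 3.3

For a pair $P=\{j,l\}$, let $d_P$ be the unit vector with entries $1/\sqrt2$ at $j$ and $\operatorname{sign}(M_{jl})/\sqrt2$ at $l$. Let $c_P$ be the same vector with the sign at $l$ reversed. Then
$$\nu_P=d_P'Md_P,\qquad\mu_P=c_P'Mc_P,\qquad\gamma_P=c_P'Md_P.$$
Since $\mu_P,\nu_P\in[0,1]$ and $\nu_P-\mu_P>1-12\eta$,
$$
\mu_P+(1-\nu_P)<12\eta,\qquad\gamma_P^2\le\mu_P\nu_P\le\mu_P.\tag{13}
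$$
Put $D_P=\sqrt2\,d_P'\varepsilon$ and $R_P=\hat D_P-D_P=-\sqrt2\,d_P'(I-M)\varepsilon$. By (9), $\|R_P\|_4\le C\sqrt{1-\nu_P}$, where $\|\cdot\|_q$ denotes the $L_q$ norm of a random variable.

*Step 1: the function $\hat\Phi$.* Within either case the $D_P$ are i.i.d. Their characteristic function is $\Phi=H^2$ in case (b) and $\Phi=|H|^2$ in case (c). At each point, the derivative of their empirical characteristic function has mean absolute error at most $Cm^{-1/4}$. Integrating this bound, and using $|e^{it\hat D_P}-e^{itD_P}|\le L|R_P|$, we get
$$E\sup_{[0,L]}|\hat\Phi-\Phi|\le CL\eta^{1/2}.$$
So the supremum is at most $\eta^{1/4}$ with probability at least $1-Cm^{-c}$.

On that event $\tau_m\ge cL$, because $|\Phi(t)|\ge e^{-2A_0t^2}$. On $[0,\tau_m]$ we also have $|\Phi/\hat\Phi-1|\le\eta^{3/20}$ and $|\Phi|\ge\eta^{1/10}/2$. Taking continuous square roots proves the assertion for case (b) and the assertion about moduli in case (c).

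*Step 2: the phase.* Now take case (c) with $\Lambda\ge\sqrt m$. Put $S_P=\varepsilon_j+\varepsilon_l$, and write $H=|H|e^{i\theta}$ with $\theta$ continuous and $\theta(0)=0$. Differentiating $H$ gives the Kotlarski-type identity
$$
W(t):=E[S_P\cos tD_P]=2\operatorname{Im}\{H'(t)\overline{H(t)}\}=2\Phi(t)\theta'(t).
$$
In Step 3 we prove that
$$
E|\hat W(t)-W(t)|\le CL^2(\Lambda^{-1/2}+\eta^{1/2}),\qquad0<t\le L.\tag{14}
$$
Given (14), we have $\int_0^L|\hat W-W|\le\eta^{1/4}$ with probability at least $1-Cm^{-c}$. Since $|W|\le C$, Step 1 then gives
$$
\sup_{[0,\tau_m]}|\hat\theta-\theta|\le\eta^{1/4-1/10}+CL\eta^{1/4-1/5},
$$
and (8) follows.

*Step 3: proof of (14).* Fix $P\in\mathcal P$, drop its subscript, and write $\Phi=\Phi(t)$. Membership of $\mathcal P$ means that $1-\nu<\mu$. Separating the coordinates in $P$ from the others,
$$
\tilde S=(\mu-\gamma^2)S+\gamma(1-\nu)D+U,\qquad R=\gamma S-(1-\nu)D+V,
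$$
where $U$ and $V$ are linear forms in the errors outside $P$. The coefficient vectors of $\tilde S=\sqrt2(c_P-\gamma d_P)'M\varepsilon$ and of $R$ have length at most $C\sqrt\mu$. By (9), each of $\tilde S,R,U,V$ has $L_4$ norm at most $C\sqrt\mu$.

Let $Y=\tilde S(\cos t\hat D-\Phi)+\gamma t^{-1}\sin t\hat D$. We use the expansions
$$
\cos t\hat D=\cos tD-tR\sin tD+O(t^2R^2),\qquad\frac{\sin t\hat D}t=\frac{\sin tD}t+R\cos tD+O(tR^2),
$$
together with $\|\tilde SR-U(\gamma S+V)\|_1\le C\mu^{3/2}$. They give
$$\|Y-Y^{(1)}-Y^{(2)}-Y^{(3)}\|_1\le CL^2\mu^{3/2},$$
where
$$
\begin{aligned}
Y^{(1)}&=\mu S\cos tD-(\mu-\gamma^2)\Phi S+\gamma t^{-1}\sin tD,\\
Y^{(2)}&=(\cos tD-\Phi)(U+\gamma V)-t\gamma(S\sin tD)\,U-t(\sin tD)\,UV,\\
Y^{(3)}&=\gamma\Phi V.
\end{aligned}
$$
By (13), the remainders sum over $\mathcal P$ to at most $CL^2\eta^{1/2}\Lambda$. We treat the three main terms in turn.

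The $Y_P^{(1)}$ are independent. Exchanging $\varepsilon_j$ and $\varepsilon_l$ shows that $E\sin tD=E[S\sin tD]=0$. So $Y_P^{(1)}$ has mean $\mu_PW(t)$. Its variance is at most $C\mu_P$, because $|t^{-1}\sin tD|\le|D|$. Hence $\|\sum_PY_P^{(1)}-\Lambda W(t)\|_2\le C\sqrt\Lambda$.

Each of the three terms of $Y_P^{(2)}$ has the form $\xi_PZ_P$. Here $\xi_P$ is a centered function of the errors in $P$, and $Z_P$ is a polynomial of degree at most two in the other errors. For such terms,
$$
E\Big(\sum_P\xi_PZ_P\Big)^2\le3\sum_PE\xi_P^2\,EZ_P^2.\tag{15}
$$
To see this, regard the pairs in $\mathcal P$ and the remaining single indices as independent blocks. The Hoeffding decomposition of $Z_P$ has orthogonal components $Z_{P,I}$, indexed by sets $I$ of at most two blocks other than $P$. The product $\xi_PZ_{P,I}$ lies in the Hoeffding subspace indexed by $I\cup\{P\}$. Each such index set arises from at most three choices of $(P,I)$. Orthogonality and the Cauchy–Schwarz inequality give (15). It follows that $\|\sum_PY_P^{(2)}\|_2\le CL\sqrt\Lambda$.

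For the third term,
$$
\sum_P\gamma_PV_P=-\sqrt2\Big(\sum_P\gamma_Pd_P\Big)'(I-M)\varepsilon-\sum_P\gamma_P\{\gamma_PS_P-(1-\nu_P)D_P\}.
$$
The $d_P$ are orthonormal and $\sum_P\gamma_P^2\le\Lambda$. The last sum has independent centered terms. So both parts have $L_2$ norm at most $C\sqrt\Lambda$.

It remains to account for the estimated centering, since $\Lambda\hat W=\sum_PY_P-(\bar\Phi-\Phi)\sum_P\tilde S_P$. Let $N'=|\mathcal P|$. The vectors $c_P-\gamma_Pd_P$ have disjoint supports, so $\|\sum_P\tilde S_P\|_2\le C\sqrt{N'}$. Also
$$
\|\bar\Phi-\Phi\|_2\le\frac1{\sqrt{N'}}+\frac{CL}{N'}\sum_P\sqrt{\mu_P}\le\frac{1+CL\sqrt\Lambda}{\sqrt{N'}}.
$$
The product therefore has $L_1$ norm at most $CL\sqrt\Lambda$. Adding the bounds and dividing by $\Lambda$ proves (14). ∎

### Proof of Theorem 3.1(i)

Suppose first that $n$ is a usable level and that $m_*$ exists. We show that
$$
\mathcal R(\hat f,X)\le C\{r_n+(\ln m_*)^{1/2-\delta}\}.\tag{16}
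$$
By Lemmas 3.2 and 3.3, outside an event of probability at most $Cm_*^{-c}$, the bound (8) holds at level $m_*$ and its version for moduli holds at level $n$. The loss never exceeds $C\sqrt{\ln m_*}$, because of the projection $\Pi$. So the exceptional event contributes at most $C(\ln m_*)^{1/2-\delta}$.

Off that event, use the identity
$$
\ln\frac{|H(\tau/2)|}{|H(\tau)|}=\frac38\sigma^2\tau^2+\ln\frac{|h(\tau/2)|}{|h(\tau)|}.\tag{17}
$$
Its last term is bounded, so $|\hat\sigma^2-\sigma^2|\le C/\ln n$. For $|t|\le\tau_{m_*}\le\sqrt{\ln n}$ it follows that
$$
|\hat H_{m_*}(t)e^{\hat\sigma^2t^2/2}-h(t)|\le C|h(t)|\big(m_*^{-c}+t^2/\ln n\big).
$$
Applying $\Pi$ does not increase this error. By Parseval's identity,
$$
\|\hat f-f\|_{L_2}^2\le Cm_*^{-c}+\frac C{(\ln n)^2}\int_0^{\sqrt{\ln n}}\frac{t^4\,dt}{(1+t)^{2\delta}}+C\int_{c\sqrt{\ln m_*}}^\infty t^{-2\delta}dt.
$$
The middle term is at most $Cr_n$, which proves (16).

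If $k\ge m_0$, Lemma 3.1 shows that $n$ is usable and that $m_*\ge k$, so (16) gives the result. If $k<m_0$, the asserted bound is at least a constant. The risk is then bounded, either by (16) or because $\hat f=0$. ∎

### Proof of Theorem 3.1(ii)

*Two tools.* The first is a reduction to the residuals. Give $X\beta$ the prior $N(0,s^2(I-M))$. As $s\to\infty$, the total variation distance between the laws of $y$ and $X\beta+M\varepsilon$ tends to zero. Suppose that two parameter values, with densities $f$ and $f'$, give laws of $M\varepsilon$ at total variation distance at most $1/2$. The usual two-point bound then shows that every estimator has maximal risk at least $\|f-f'\|_{L_2}^2/16$.

The second is a perturbation bound. Let $w$ be real and even, and smooth on $|t|\ge1$ with $|w^{(r)}(t)|\le C|t|^{-\delta-r}$ there for $0\le r\le6$. Let $\chi$ be smooth and zero on $[-1,1]$, with $\chi(-x)=\overline{\chi(x)}$ and $|\chi^{(r)}(x)|\le C|x|^{-r}$ for $0\le r\le6$. For $\tau\ge1$, let $g$ be the real function with Fourier transform $w(t)\chi(t/\tau)$. The $r$-th derivative of this transform is bounded by $C|t|^{-\delta-r}1\{|t|\ge\tau\}$. Consequently
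$$
|g(z)|\le C\tau^{1-\delta}(1+z^2)^{-3},\qquad\|g*N(0,s^2)\|_{L_1}\le Ce^{-c\tau^2}\quad\text{for }\bar\sigma^2/2\le s^2\le\bar\sigma^2.\tag{18}
$$
The first bound uses $r=0$ and $r=6$. The second holds because the $L_1$ norm of a function is at most a constant times the sum of the $L_2$ norms of its Fourier transform and of that transform's derivative. The moments of $g$ of orders $0$ to $4$ vanish, since its transform vanishes near zero.

*A base density.* Mix the symmetric Gamma density from the definition of nondegeneracy with a small proportion of the density $\frac8{3\pi}(1+z^2)^{-3}$. The latter has a finite fourth moment and characteristic function $e^{-|t|}(1+|t|+t^2/3)$. The mixture $f_*$ still satisfies Assumptions 3.2 and 3.3 with strictly better constants, and $f_*(z)\ge c(1+z^2)^{-3}$. Its characteristic function $h_*$ is an admissible $w$ in (18).

*The term $r_n$.* Let $\psi$ be smooth and even, with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For a small fixed $\alpha>0$ put
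$$
h_1(t)=h_*(t)\exp\{-\alpha(t/\tau)^2\psi(t/\tau)\}.
$$
Its inverse transform is $f_1=f_**N(0,2\alpha/\tau^2)+g$, where $g$ is as in (18) with $\chi(x)=e^{-\alpha x^2\psi(x)}-e^{-\alpha x^2}$. The first summand is at least $c(1+z^2)^{-3}$, uniformly in $\tau\ge1$. So $f_1$ is a centered density for large $\tau$. Its fourth moment tends to that of $f_*$, and $e^{-4\alpha}\le h_1/h_*\le1$. Hence $f_1\in\mathcal F$ for small $\alpha$ and large $\tau$.

Compare $f_*$ at noise variance $\bar\sigma^2$ with $f_1$ at noise variance $\bar\sigma^2-2\alpha/\tau^2$. By (18), the two laws of $\varepsilon$ are at distance at most $Cne^{-c\tau^2}$. This is at most $1/2$ if $\tau$ is a large constant times $\sqrt{\ln n}$. For that choice,
$$
\|f_1-f_*\|_{L_2}^2\ge c\,\tau^{-4}\int_1^\tau t^{4-2\delta}dt\ge c\,r_n.
$$
This proves the lower bound that holds for every design.

*The term in $k$.* Let $p'=\min(p,\lfloor n/2\rfloor)$. Let $X$ contain the dummies of $p'$ disjoint groups of size two, with further columns if needed to reach rank $p$. Then $M\varepsilon$ is a function of the $p'$ within-group differences and of the $n-2p'\le k+1$ ungrouped errors.

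Let $\omega$ be a nonzero, smooth, odd, real function supported on $1\le|x|\le2$, and put
$$h_2(t)=h_*(t)e^{i\omega(t/\tau)}.$$
Apply (18) with $\chi=e^{i\omega}-1$. For large $\tau$, $h_2$ is the characteristic function of a density $f_2$ with the same first four moments as $f_*$. Since $|h_2|=|h_*|$, we have $f_2\in\mathcal F$.

Take $\sigma=\bar\sigma$ under both $f_*$ and $f_2$. The within-group differences then have identical laws. The laws of the ungrouped errors are at distance at most $C(k+1)e^{-c\tau^2}$. This is at most $1/2$ if $\tau$ is a large constant times $\sqrt{\ln(2+k)}$. Finally,
$$\|f_2-f_*\|_{L_2}^2\ge c\,\tau^{1-2\delta}\ge c\{\ln(2+k)\}^{1/2-\delta}.$$
Both lower bounds hold at this design, and so does their average. ∎

### Proof of Proposition 4.1

Since $\operatorname{tr}M\ge2bn$, at least $bn$ indices have $M_{jj}\ge b$. For each of them,
$$\sum_{l\ne j}|M_{jl}|^{5/2}\le\tfrac12b^{3/2}M_{jj}\le\tfrac12M_{jj}^{5/2},$$
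so it is dominant. For large $n$ we therefore have $m_*=n$, and (16) applies. For bounded $n$ the loss is bounded. ∎

### Proof of Proposition 4.2

Constants in this proof may depend on $\kappa$, and we take $\bar\sigma=\sigma$.

*The design.* We use the standard random construction behind expander codes (Sipser and Spielman, 1996). Each observation throws eight balls, independently and uniformly, into $q=\lfloor\kappa n/2\rfloor$ boxes. Call a nonempty set of observations *bad* if no box holds exactly one of its balls. The balls of a bad set of size $s$ occupy at most $4s$ boxes. For $4s\le q$, the probability that some set of size $s$ is bad is therefore at most
$$
\binom ns\binom q{4s}(4s/q)^{8s}\le\{C(s/n)^3\}^s.
$$
For a small $\alpha>0$, these bounds sum to less than one over $1\le s\le\alpha n$. Fix an outcome with no bad set of size at most $\alpha n$.

Split each box into as few boxes as possible with at most $d_0=\lceil16/\kappa\rceil$ balls each. This creates no bad set and leaves at most $q+8n/d_0\le\kappa n$ boxes. Let $X_{jr}$ be the number of balls of observation $j$ in box $r$.

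Suppose that $1\le|I|\le\alpha n$, that $X't=0$, and that $|t_j|\le1$ outside $I$. The column of a box holding exactly one ball from $I$ shows that
$$
|t_j|<d_0\quad\text{for some }j\in I.\tag{19}
$$

*The densities.* Let $f_0$ be the density proportional to
$$\sum_{a\in\{0,\pm3\pi\}}\left\{\frac{\sin((z-a)/6)}{z-a}\right\}^6.$$
It is symmetric and of exact order $(1+z^2)^{-3}$. Its characteristic function $h_0$ vanishes outside $[-1,1]$. Let $\chi$ be real, smooth and even, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Put
$$h_\pm(t)=h_0(t)\pm|t|^{-\delta}\chi(t/\tau).$$
By (18), for large $\tau$ these are the characteristic functions of distinct centered densities $f_\pm$ with finite fourth moments. They satisfy Assumption 3.2 with $T=2\tau$.

The error densities are $g_0\pm g_1$. Here $g_0$ is a probability density whose transform vanishes outside $[-1,1]$. The transform of $g_1$ vanishes on $[-\tau,\tau]$, and $\rho=\|g_1\|_{L_1}\le Ce^{-c\tau^2}$. Fix $\tau>d_0$ so large that $2\rho^\alpha<1$. This choice does not depend on $n$.

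*The residual laws.* Expand $\prod_j\{g_0(\varepsilon_j)\pm g_1(\varepsilon_j)\}$ according to the set $I$ of indices at which $g_1$ is selected.

- The term $I=\emptyset$ is common to the two hypotheses.
- If $1\le|I|\le\alpha n$, (19) shows that the Fourier transform of the term vanishes on the null space of $X'$. Its image under $M$ is therefore the zero measure.
- The remaining terms have total $L_1$ norm at most $2^n\rho^{\alpha n}$, which tends to zero.

Thus the distance between the two laws of $M\varepsilon$ tends to zero. The reduction in the proof of Theorem 3.1(ii) completes the argument. ∎

### Proof of Proposition 4.3

We may take $n$ large. Put $L=\sqrt{\ln n}$, and let $\tilde H$ be the empirical characteristic function of the errors. On $\Omega$ we have $|\hat H-\tilde H|\le Ln^{-1/4}$ on $[0,L]$. By Chebyshev's inequality, outside an event of probability at most $CLn^{-1/2}$, we have $|\tilde H-H|\le n^{-1/4}$ at every multiple of $1/2$ in $[0,L]$.

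When both bounds hold, Assumption 3.2 gives $\tau\ge cL\ge2T$, together with
$$e^{-\sigma^2\tau^2/2}\ge|H(\tau)|\ge n^{-1/8}/2,\qquad|H(\tau/2)|\ge c|H(\tau)|.$$
So $\hat H/H$ is close to one at $\tau$ and at $\tau/2$, and (17) yields $|\hat\sigma^2-\sigma^2|\le C/\ln n$. For $|t|\le\tau$ it follows that
$$
|\hat H(t)e^{\hat\sigma^2t^2/2}-h(t)|\le Cn^{1/8}|\hat H(t)-H(t)|+C|h(t)|\,t^2/\ln n.
$$
Since $E[|\hat H(t)-H(t)|^21_\Omega]\le CL^2n^{-1/2}$, the first term contributes at most $CL^3n^{-1/4}$ to the risk. The second term and the truncation bias contribute at most $Cr_n$, as in the proof of Theorem 3.1(i). On the exceptional events the loss is at most $CL$. Both inequalities follow. ∎
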